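# MAXISETS WHEN THE NOISE LEVELS ARE UNKNOWN BUT NONDECREASING: A WATER-FILLING FORMULA

Claude

*Autonomous unpublished manuscript*

We observe $x_k=\theta_k+\varepsilon\sigma_k\xi_k$ once for each $k$, with Gaussian noise, and estimate $\theta$ under the $l_p$-loss. The parameter $\varepsilon$ is known, but all we know about $\sigma$ is that $1\le\sigma_1\le\sigma_2\le\cdots$. We construct a rule that does not use $\sigma$. Whenever $\sigma_{2k}/\sigma_k$ is bounded, it mimics the projection and thresholding oracles, and its maxisets contain those found by Rivoirard for Bayes rules that know $\sigma$.

Call an estimator safe if its risk at $\theta=0$ is $O(\varepsilon\sigma_1)$ uniformly in $\sigma$. If $\sigma_{2k}/\sigma_k$ is unbounded, no safe estimator mimics these oracles. For every $\sigma$, a water-filling equation gives a lower bound on the rate of safe estimators over classes of priors with a nonincreasing envelope. Our rule attains this bound up to a constant if $\sigma_{2k}/\sigma_k$ is bounded, or if $\log\sigma_k$ is concave and $p\le2$. It attains it up to a power of $\log(1/\varepsilon)$ if $\log\sigma_k$ grows at least like a power of $k$.

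For $\sigma_k=\exp(\beta k^\gamma)$ with $\gamma>1/2$, the rule loses a factor at most $\exp(c(\log 1/\varepsilon)^{1-1/(2\gamma)})$ on weighted weak $l_q$ spaces. Over nearby profiles, a loss of this form is unavoidable, even pointwise, for any estimator that is polynomially faster on finitely supported sequences.

Key words: heteroscedastic white noise model, inverse problems, maxisets, oracle inequalities, posterior median, unknown variances.

2020 Mathematics Subject Classification: 62C20, 62G05, 62G20, 65J20.

## 1. Introduction

**1.1. Model.** We consider the model

$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad k=1,2,\dots,\tag{1}$$

where the $\xi_k$ are independent standard Gaussian variables and $\varepsilon\in(0,1/3]$ is known. We fix $1\le p<\infty$ and assume that $\theta\in l_p$. We write $\|\cdot\|$ for the $l_p$-norm and $\|\cdot\|_I$ for its restriction to a set of indices $I$. We also set

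$$\tau_k=\varepsilon\sigma_k,\qquad L=\log(1/\varepsilon),\qquad R(\tilde\theta,\theta,\sigma,\varepsilon)=(\mathbb E\|\tilde\theta-\theta\|^p)^{1/p}.$$

For known $\sigma$, Rivoirard [16] determined the maxisets of the posterior median and mean of a sparse prior. He then asked what becomes of the maxisets when the $\sigma_k$ are unknown. He also asked for a meaningful notion of optimality, and proposed to study sets of priors on which a prescribed Bayes risk is achieved. We answer the first question for nondecreasing $\sigma$, and the answer includes an optimality theorem stated in terms of such sets of priors.

Some assumption on $\sigma$ is needed, since a single observation with law $\mathcal N(0,t^2)$ may be all noise or almost all signal. We only assume that $\sigma$ belongs to

$$\mathcal S=\{\sigma:\ 1\le\sigma_1\le\sigma_2\le\cdots\}.$$

This describes an inverse problem in its singular basis with an unknown noise spectrum, provided that the noise in the inverted coefficients does not decrease. There is no replication and no auxiliary sample.

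**Definition 1.** An estimator is *blind* if, for each $\varepsilon$, it is a Borel function of $x$ alone. A blind estimator $\tilde\theta$ is *safe* if

$$\sup_{\varepsilon}\ \sup_{\sigma\in\mathcal S}\ R(\tilde\theta,0,\sigma,\varepsilon)/(\varepsilon\sigma_1)<\infty .$$

When there is no signal, the error of a safe estimator is thus at most of the order of the noise on one coordinate. A safe estimator may otherwise be tuned to a particular profile and a particular class of signals. Our lower bounds allow this.

**1.2. Bayesian model and the blind rule.** Small observations are unlikely when the noise is large, whatever the signal. Since $\sigma$ is nondecreasing, small observations after the index $n$ therefore bound the noise before $n$. We quantify this with a prior on magnitudes.

A *window* is a set of indices $J=\{j_1<\dots<j_m\}$ with $m>p$. With the convention $x_{j_0}=\varepsilon$, put

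$$Q_J=\prod_{i=1}^m\frac1{2\pi|x_{j_i}|\,(1+\log^2|x_{j_i}/x_{j_{i-1}}|)},\qquad w_J=j_1^{-3}\,4^{-(j_m-j_1)}.$$

Then $Q_J$ is the probability density of $(x_j)_{j\in J}$ when the signs are symmetric and $\log|x_{j_i}|$ is a Cauchy random walk. Let $A_{n,m}=\mathbb E\|\xi\|_{(0,n]}^m$. Gaussian concentration gives

$$A_{n,m}^{1/m}\le C_p\big(n^{1/p}+\sqrt m\,n^{(1/p-1/2)_+}\big).\tag{2}$$

We set $r_0=0$ and, for $n\ge1$,

$$r_n=\inf_J\Big(\frac{A_{n,m}}{\varepsilon^pw_JQ_J}\Big)^{1/(m-p)},\qquad \lambda_n=\inf_J\Big(\frac{A_{1,m}}{\varepsilon^pw_JQ_J}\Big)^{1/(m-p)},\tag{3}$$

where $J$ runs over the windows contained in $(n,\infty)$ and $m=|J|$. These are data-driven bounds for the noise on the first $n$ coordinates and on the $n$th coordinate.

Next, let $\psi$ be a Borel function such that, for some $B\ge2$,

$$\psi(u)=0\ \text{ for }|u|\le2,\qquad |u-\psi(u)|\le\min(|u|,B)\ \text{ for all }u .\tag{4}$$

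After a change of scale, the posterior median of a mixture of a point mass and a Laplace density satisfies (4); see [11] and Propositions 1 and 2 of [16]. Hard and soft thresholding also do. Put $\mu_k=\lambda_k\psi(x_k/\lambda_k)$, with $\mu_k=x_k$ if $\lambda_k=0$. Our rule is

$$\hat N=\min\{N\ge0:\ \|x-\mu\|_{(N,n]}\le2r_n\ \text{ for all }n>N\},\qquad \hat\theta_k=\begin{cases}x_k,&k\le\hat N,\\ \mu_k,&k>\hat N,\end{cases}$$

with $\min\emptyset=\infty$. It keeps an initial segment of the data and applies a posterior median with an estimated scale to the rest. It is a plug-in rule, not the Bayes rule of a hierarchical prior.

**1.3. The maxiset theory and earlier work.** Following [13, 16], we use the following sets.

**Definition 2.** For a rate $\rho_\varepsilon$, $\eta>0$ and $0<q<p$,

$$MS_\sigma(\tilde\theta,\rho_\varepsilon,p)=\Big\{\theta:\ \sup_\varepsilon R(\tilde\theta,\theta,\sigma,\varepsilon)/\rho_\varepsilon<\infty\Big\},$$

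$$B^\eta_{p,\infty}=\Big\{\theta:\ \sup_n n^{p\eta}\sum_{k\ge n}|\theta_k|^p<\infty\Big\},\qquad wl_{p,q}(\sigma)=\Big\{\theta:\ \sup_{\lambda>0}\lambda^q\sum_k\sigma_k^p\mathbf 1_{|\theta_k|>\lambda\sigma_k}<\infty\Big\}.$$

When $\sigma$ is known and grows at most polynomially, suitably tuned thresholding rules [13] and Bayes rules [16] have maxisets of the form $wl_{p,q}(\sigma)\cap B^\eta_{p,\infty}$ at the rate $(\varepsilon\sqrt L)^{1-q/p}$. Optimal maxisets have been identified within particular families of rules, as in [1]. For known $\sigma$ of exponential growth, adaptation to the signal can cost a power of $L$ (Tsybakov [17]).

Unknown noise has been studied from several directions. Johnstone and Silverman [10] estimate one variance per wavelet level. Cavalier and Hengartner [8] use separate observations of the singular values. Bandyopadhyay and Ghosh [3] consider finite sparse vectors with unknown variances.

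The closest work concerns regularization without knowledge of the noise level, which Bakushinskii [2] showed to fail for worst-case deterministic noise. Bauer and Reiß [4] proved an oracle inequality for the quasi-optimality criterion on average over a Gaussian signal. Kindermann, Pereverzyev and Pilipenko [14] showed that the noise condition behind that criterion holds almost surely for mildly ill-posed problems and fails for severely ill-posed ones. Jahn [9] treats white noise of unknown level. To our knowledge, no earlier work gives a bound for every signal under an unknown monotone profile, or identifies the price of not knowing that profile.

Several of our tools are borrowed. The choice of $\hat N$ follows Lepski [15]. Controlling the expected overshoot of the noise is the idea of the risk hull method [7]. The use of $Q_J$ is an instance of testing by likelihood ratios of mean at most one; see [18]. The lower bounds are constrained risk arguments in the spirit of Brown and Low [5].

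**1.4. Maxiset results.** We say that $\sigma$ is *doubling* if $\sup_k\sigma_{2k}/\sigma_k<\infty$. Theorem 1 shows that these are exactly the profiles for which a safe estimator can satisfy the classical oracle inequalities. For them, $\hat\theta$ retains all the maxisets recalled above.

For general $\sigma$, let $a$ be a nonincreasing envelope for the signal, and put

$$v_k=\max(a_k,\tau_k),\qquad V(t)=\sum_k\log_+(t/v_k),\qquad T=\sup\{t\ge\varepsilon:\ V(t)\le p\log(t/\varepsilon)\}.\tag{5}$$

The graph of $\log v_k$ is a valley, with the signal on its left side and the noise on its right side. The quantity $V(t)$ is the volume of water that fills it to the height $\log t$. We call $T$ the *water level*. Theorem 2 says that, for safe estimators, ignorance of $\sigma$ changes the $p$th power of the risk

$$\text{from}\quad\sum_k\min(a_k,\tau_k)^p\quad\text{to}\quad\sum_k\min(a_k,T)^p .$$

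The lower bound holds for every $\sigma\in\mathcal S$. The rule $\hat\theta$ matches it up to a constant for doubling $\sigma$, and for log-concave $\sigma$ when $p\le2$. It matches it up to a power of $L$ whenever $\log\sigma_k$ grows at least like a power of $k$, however fast or irregularly.

For $\sigma_k=\exp(\beta k^\gamma)$, the formula shows a transition at $\gamma=1/2$. Above this value, the price on weighted weak $l_q$ spaces exceeds every power of $L$. It is $\exp(c\sqrt L)$ for exponential growth, and $\exp(cL^{3/4})$ for the growth found in the backward heat equation. Theorem 4 proves a lower bound of this order without assuming any uniformity in $\theta$ or $\sigma$.

**1.5. Contents.** Section 2 gives the basic inequalities and treats doubling profiles. Section 3 proves the water-filling formula. Section 4 deals with maxisets of severely ill-posed problems. The Appendix contains the proofs of Propositions 1 and 2. Throughout, $C$ is a constant independent of $\varepsilon$ that may change from line to line.

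## 2. Maxisets for Mildly Ill-Posed Problems

**2.1. Properties of the blind rule.** The first inequality needs no growth condition on $\sigma$.

**Proposition 1.** *There is a constant $C$, depending only on $p$ and $B$, such that for all $\sigma\in\mathcal S$, $\theta\in l_p$ and $N\ge0$,*

$$\mathbb E\|\hat\theta-\theta\|^p\le C\Big(\varepsilon^p+\mathbb E\,r_N^p+\sum_{k>N}\min(|\theta_k|^p,\mathbb E\,\lambda_k^p)\Big).$$

*In particular, $\hat\theta$ is safe.*

The second one bounds $r_n$ and $\lambda_n$ by means of any window that holds enough water. Here $\theta$ may be random and independent of $\xi$.

**Proposition 2.** *Let $J\subset(n,\infty)$ be a window of size $m$. For $j\in J$, let $v_j\ge\tau_j$ be numbers such that $\mathbb E\exp(\theta_j^2/4v_j^2)\le2$. Suppose that $t>0$ satisfies*

$$\sum_{j\in J}\log(t/v_j)\ge p\log(t/\varepsilon).\tag{6}$$

*Put $H_J=\prod_{i=1}^m\big(1+\log^2(v_{j_i}/v_{j_{i-1}})\big)$, with $v_{j_0}=\varepsilon$. Then*

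$$\mathbb E\,r_n^p\le C_p\,t^p\,(A_{n,m}H_J/w_J)^{p/(m-p)},$$

*and the same bound holds for $\mathbb E\,\lambda_n^p$ with $A_{1,m}$ in place of $A_{n,m}$.*

Since $m$ is an integer larger than $p$, the ratio $m/(m-p)$ is bounded in terms of $p$. Hence a factor $C^m$ inside the parentheses only changes the constant.

The lower bounds rest on the next result, which disguises a signal as noise.

**Proposition 3.** *Let $\sigma\in\mathcal S$, $\theta^0\in l_p$, $k_0\ge1$ and $t>0$, and let $a$ be a nonnegative sequence. Assume that $I=\{k\ge k_0:\tau_k<t\}$ is finite. Define $\sigma'\in\mathcal S$ by $\sigma'_k=t/\varepsilon$ on $I$ and $\sigma'_k=\sigma_k$ elsewhere. Let $\theta_k=\theta^0_k+b_k\zeta_k$, where the $\zeta_k$ are independent standard Gaussian variables, independent of $\xi$, and*

$$b_k=\min\big(a_k,(t^2-\tau_k^2)^{1/2}\big)\ \text{ on }I,\qquad b_k=0\ \text{ elsewhere}.$$

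*Then the marginal law of $x$ under the profile $\sigma$ is at most $e^{V(t)}$ times the law of $x$ under $(\theta^0,\sigma')$.*

*Proof.* Both laws are products, and their factors agree outside $I$. For $k\in I$ they are $\mathcal N(\theta_k^0,u_k^2)$ and $\mathcal N(\theta_k^0,t^2)$, where $u_k^2=b_k^2+\tau_k^2$. We have $\min(v_k,t)\le u_k\le t$. The ratio of the two densities is therefore everywhere at most $t/u_k\le\exp(\log_+(t/v_k))$. $\square$

**2.2. Doubling profiles.**

**Theorem 1.** *Let $\sigma\in\mathcal S$.*

(i) *If $\sigma_{2k}\le K\sigma_k$ for all $k$, then for all $\theta\in l_p$ and all $\varepsilon$,*

$$\mathbb E\|\hat\theta-\theta\|^p\le C\inf_{N\ge0}\Big\{\varepsilon^p+\sum_{k\le N}\tau_k^p+\sum_{k>N}\min\big(|\theta_k|,\tau_k\sqrt{\log 2k}\big)^p\Big\},\tag{7}$$

*where $C$ depends only on $p,B,K$ and $\sigma_1$.*

(ii) *Conversely, if some safe estimator satisfies (7) under $\sigma$ for all $\theta$, then $\sigma$ is doubling.*

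*Proof.* (i) Call $k$ *quiet* if $|\theta_j|\le\tau_j$ for at least half of the indices $j\in(k,2k]$. Put $m=\lceil\log k\rceil$, and choose $k_*$ such that $p<m\le k/2$ for all $k\ge k_*$.

Let $k\ge k_*$ be quiet. From the indices $j\in(k,2k]$ with $|\theta_j|\le\tau_j$ we can form at least $k/(4m)$ successive groups of size $m$. One of them, $J$, has $j_m-j_1\le4m$. We apply Proposition 2 with $v_j=\tau_{2k}$ and $t=\tau_{2k}\sigma_{2k}^{p/(m-p)}$, for which (6) is an equality. Since $\sigma_{2k}\le Ck^C$, we have $t\le C\tau_k$ and $H_J/w_J\le C^m$. By (2), $A_{k,m}\le(Ck)^{m/p}$ and $A_{1,m}\le(Cm)^{m/2}$. As $k^{1/(m-p)}$ is bounded, we obtain

$$\mathbb E\,r_k^p\le Ck\tau_k^p,\qquad\mathbb E\,\lambda_k^p\le C\tau_k^p(\log2k)^{p/2}.\tag{8}$$

Fix $N$ and let $\mathcal R$ be the expression in braces in (7). If $k>N$ is not quiet, then $\mathcal R\ge k\tau_k^p/2$. In particular there are only finitely many such $k$. Let $M-1$ be the largest of $N$, $k_*$ and these indices. By the doubling property, $N\tau_N^p\le C\sum_{k\le N}\tau_k^p$ for $N\ge1$, and $k_*\tau_{k_*}^p\le C\varepsilon^p$. Hence $M\tau_M^p\le C\mathcal R$. Every $k\ge M$ satisfies (8), so Proposition 1 at the index $M$ gives (7).

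(ii) Fix $\varepsilon$ and $N\ge2$, and put $S_N=\sum_{k\le N}\tau_k^p$. Use Proposition 3 with $\theta^0=0$, $k_0=2$, $t=\tau_{N+1}$ and $a_k=t\mathbf 1_{k\le N}$. Then $V(t)=0$ and $\sigma'_1=\sigma_1$. Under the resulting prior, safety gives $\mathbb E\|\tilde\theta\|^p\le C\tau_1^p$, and (7) gives $\mathbb E\|\tilde\theta-\theta\|^p\le CS_N$. Thus $\sum_kb_k^p\le CS_N$.

Since $t\le b_k+\tau_k$ for $2\le k\le N$, it follows that $(N-1)\tau_{N+1}^p\le CS_N$. So $S_{N+1}\le(1+C/N)S_N$, and $2N\tau_{2N}^p\le S_{4N}\le CS_N\le CN\tau_N^p$. $\square$

**Corollary 1.** *For every doubling $\sigma\in\mathcal S$, every $0<q<p$ and every $\eta>0$,*

$$wl_{p,q}(\sigma)\cap B^\eta_{p,\infty}\subset MS_\sigma\big(\hat\theta,(\varepsilon\sqrt L)^{1-q/p},p\big).$$

*Proof.* For $\theta\in wl_{p,q}(\sigma)$,

$$\sum_k\min(|\theta_k|,\lambda\sigma_k)^p=\int_0^\lambda pu^{p-1}\sum_k\sigma_k^p\mathbf 1_{|\theta_k|>u\sigma_k}\,du\le C\lambda^{p-q}.\tag{9}$$

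Take $N=0$ in (7). For $k\le\varepsilon^{-1/\eta}$, use (9) with $\lambda=C\varepsilon\sqrt L$. The other terms sum to $O(\varepsilon^p)$ because $\theta\in B^\eta_{p,\infty}$. $\square$

The rules of [16] use $\sigma$ and a cut-off that determines $\eta$. The rule $\hat\theta$ needs neither.

## 3. The Water Level and Optimal Safe Estimators

Let $a\in l_p$ be positive and nonincreasing. Let $\mathcal P(a)$ be the set of priors such that $\mathbb E\exp(\theta_k^2/4a_k^2)\le2$ for all $k$. It contains the point mass at every $\theta$ with $|\theta_k|\le a_k$, and every centered Gaussian prior with standard deviations at most $a_k$. We write

$$\bar R(\tilde\theta)=\sup_{\mathcal P(a)}\big(\mathbb E\|\tilde\theta-\theta\|^p\big)^{1/p}$$

for the maximal Bayes risk under the profile $\sigma$.

For the prior $\otimes_k\mathcal N(0,a_k^2)$, the posterior law of $\theta_k$ is Gaussian with standard deviation at least $\min(a_k,\tau_k)/\sqrt2$. So every estimator, even one that knows $\sigma$, satisfies

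$$\bar R(\tilde\theta)^p\ge c_p\sum_k\min(a_k,\tau_k)^p.\tag{10}$$

A projection estimator that knows $a$ and $\sigma$ attains this order.

Recall (5). The level $T$ is finite, $T\ge\inf_kv_k$, and $V(T)\le p\log(T/\varepsilon)$ by monotone convergence. We call $\{k:v_k<t\}$ the *lake* at level $t$. It is an interval. If $t>T$, it has more than $p$ points, because $v_k\ge\varepsilon$. We set

$$\rho^*_\varepsilon=\Big(\sum_k\min(a_k,T)^p\Big)^{1/p}.$$

**Theorem 2.** *Let $\sigma\in\mathcal S$, and let $a\in l_p$ be positive and nonincreasing.*

(i) *Every safe estimator satisfies $\liminf_{\varepsilon\to0}\bar R(\tilde\theta)/\rho^*_\varepsilon>0$.*

(ii) *If $\sigma$ is doubling, or if $\log\sigma_k$ is concave and $p\le2$, then $\bar R(\hat\theta)\le C(\varepsilon+\rho^*_\varepsilon)$, with $C$ independent of $a$ and $\varepsilon$.*

(iii) *If $\log\sigma_k\ge k^\gamma$ for some $\gamma>0$ and all large $k$, then $\bar R(\hat\theta)\le L^C\rho^*_\varepsilon$ for small $\varepsilon$.*

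Note that $\varepsilon\le\rho^*_\varepsilon$ as soon as $\varepsilon\le a_1$.

*Proof.* (i) If $\sigma$ is bounded, then $V(t)=\infty$ for $t>\varepsilon\sup_k\sigma_k$. So $T\le C\varepsilon$, and (10) suffices.

Suppose now that $\sigma$ is unbounded. Then $v_*=\inf_kv_k$ satisfies $v_*/\varepsilon\to\infty$. Let $t=\min(T,a_2)/K$, where $K>1$ will be chosen below, and put $G=(\sum_{k\ge2}\min(a_k,t)^p)^{1/p}$. We have $G\ge t$ and $\rho_\varepsilon^*\le2K(a_1/a_2)G$.

Apply Proposition 3 with $\theta^0=0$ and $k_0=2$. The prior belongs to $\mathcal P(a)$, so safety and the triangle inequality give

$$\|b\|\le C\big(\bar R(\tilde\theta)+\varepsilon e^{V(t)/p}\big).$$

For $k\ge2$, we have $\min(a_k,t)\le2b_k$ if $\tau_k\le t/2$, and $\min(a_k,t)\le2\min(a_k,\tau_k)$ otherwise. With (10), this yields

$$G\le C_1\big(\bar R(\tilde\theta)+\varepsilon e^{V(t)/p}\big),$$

where $C_1$ does not depend on $K$. It is enough to show that $\varepsilon e^{V(t)/p}\le t/(2C_1)$.

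Let $m$ be the size of the lake at level $t$. If $m>p$, then $V(t)\le V(T)-m\log(T/t)$, and so

$$V(t)\le p\log(t/\varepsilon)-(\lfloor p\rfloor+1-p)\log K .$$

This gives the claim for a large fixed $K$. If $m\le p$, then $\varepsilon e^{V(t)/p}\le\max(\varepsilon,t\varepsilon/v_*)=o(t)$.

*Common part of* (ii) *and* (iii). Put $t=2T$ and $\Lambda=\log(t/\varepsilon)$, and define

$$N=\#\{k:a_k\ge t\},\qquad N_0=\#\{k:a_k>\tau_k\},\qquad N'=\#\{k:\tau_k<t\}\le\infty .$$

The lake at level $t$ is $(N,N']$. It is not empty, so $N\le N_0\le N'$. Integrating Proposition 1 over a prior in $\mathcal P(a)$ gives

$$\mathbb E\|\hat\theta-\theta\|^p\le C\big(\varepsilon^p+\mathbb E\,r_N^p+(\rho^*_\varepsilon)^p\big).$$

We may therefore assume that $N\ge1$, and it remains to bound $\mathbb E\,r_N^p$.

(iii) Since $t\le a_1$, we have $T\le\rho^*_\varepsilon$, $\Lambda\le CL$ and $N'\le CL^{1/\gamma}$. The window $J=(N,N']$ satisfies (6) because $t>T$. Moreover $H_J\le(1+\Lambda^2)^m$, so $A_{N,m}H_J/w_J\le L^{Cm}$. Proposition 2 gives $\mathbb E\,r_N^p\le L^CT^p$.

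(ii) We always have $\min(a_k,\tau_k)\le\inf_jv_j\le T$. The doubling case thus follows from (7) at the index $N_0$.

Assume now that $s_k=\log\sigma_k$ is concave and that $p\le2$. Then $s_{k+1}-s_k\le s_2$ and $s_k\le ks_2$. With $m_0=\lceil2p\rceil$, the indices in $(N_0,N_0+m_0]$ give

$$m_0\big(\log(T/\varepsilon)-(N_0+m_0)s_2\big)\le V(T)\le p\log(T/\varepsilon).$$

Hence $\Lambda\le CN_0$ and $V(T)\le CN_0$. By Jensen's inequality,

$$(\rho^*_\varepsilon)^p\ge T^p\sum_{k\le N_0}e^{-p\log_+(T/a_k)}\ge N_0T^pe^{-pV(T)/N_0}\ge C^{-1}N_0T^p.\tag{11}$$

Let $M=N_0+\lceil p(\Lambda+1)\rceil$, $J=(N,\min(N',N_0+M)]$ and $m=|J|$. Then $p<m\le CN_0$. We claim that $J$ satisfies (6) at the level $et$, and that

$$N_0\le2m^2,\qquad0<\log(t/v_j)\le Cm\quad\text{for }j\in J.\tag{12}$$

If $N'\ge N_0+M$, then $m\ge M$. Each term $\log(et/v_j)$ is at least 1, which gives (6). Also $N_0\le m$ and $\log(t/v_j)\le\Lambda\le m$, which gives (12).

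Otherwise $J$ is the whole lake, and (6) follows from $V(t)>p\Lambda$ and $m>p$. By concavity, the increments of $s$ after the index $N+1$ are at most $\min(s_2,s_{N+1}/N)\le\min(s_2,\Lambda/N)$. Since $\tau_{N'+1}\ge t$, we get, for $j\in J$,

$$\log(t/v_j)\le s_{N'+1}-s_{N+1}\le m\min(s_2,\Lambda/N).$$

Summing over $J$ gives $p\Lambda<m^2\Lambda/N$. So $N\le m^2$ and $N_0\le N+m\le2m^2$. The claim is proved.

The sequence $\log v_j$ is nonincreasing and then nondecreasing. By (12), its total variation on $J$ is at most $Cm$. Since $1+u^2\le e^{|u|}$, we obtain $H_J\le(1+\Lambda^2)e^{Cm}\le C^m$. We also have $1/w_J\le(N+1)^34^m\le C^m$.

For $p\le2$, (2) gives $A_{N,m}\le(C(N+m))^{m/p}$, and $(N+m)^{1/(m-p)}$ is bounded by (12). Proposition 2 and (11) now yield

$$\mathbb E\,r_N^p\le C(N+m)T^p\le CN_0T^p\le C(\rho_\varepsilon^*)^p.\qquad\square$$

**Remark 1.** Under the assumptions of (ii), $\hat\theta$ is optimal in a maxiset sense. For any rate, consider the set of envelopes $a$ such that an estimator achieves this rate on $\mathcal P(a)$ as $\varepsilon\to0$. The set obtained for $\hat\theta$ contains the set obtained for every other safe estimator.

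**Remark 2.** Let $\sigma_k=\exp(\beta k^\gamma)$ with $\gamma>1$, and $a_k=k^{-s}$ with $s>1/p$. For fixed $t$, we have $V(t)=O(L^{1/\gamma}\log L)=o(L)$, so $T\to\infty$. By (i), no safe estimator is even uniformly consistent on $\mathcal P(a)$. For such slowly decaying signals, one has to accept a slower rate at $\theta=0$.

## 4. Maxisets for Severely Ill-Posed Problems

Fix $\beta,\gamma>0$ and $0<q<p$. We put $\sigma^*_k=\exp(\beta k^\gamma)$ and

$$\alpha=1-\frac qp,\qquad\nu=\frac pq-1,\qquad D=D_\varepsilon=\sqrt{2\gamma(p-q)}\;\beta^{1/(2\gamma)}\Big(\frac{qL}p\Big)^{1-1/(2\gamma)}.$$

**Lemma 1.** *Let $\sigma=\sigma^*$ and $a_k=(\sigma_k^*)^{-\nu}$, and define the real number $n$ by $\beta n^\gamma=qL/p$. For fixed $c>0$, the lake at level $\varepsilon^\alpha e^{cD}$ lies within distance $O(\sqrt n)$ of $n$, and*

$$V(\varepsilon^\alpha e^{cD})=(c^2+o(1))\,qL .$$

*Consequently $T=\varepsilon^\alpha e^{(1+o(1))D}$ and $\rho^*_\varepsilon\asymp L^{1/(\gamma p)}\,T$.*

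*Proof.* The quantity $\log(v_k/\varepsilon^\alpha)$ equals $\beta(k^\gamma-n^\gamma)$ for $k\ge n$, and $\nu\beta(n^\gamma-k^\gamma)$ for $k\le n$. With $d=\beta\gamma n^{\gamma-1}$ we have $D^2=2\alpha dqL$ and $D/d\asymp\sqrt n$. The lake therefore has width of order $\sqrt n$, and its two sides have slopes $(1+o(1))\nu d$ and $(1+o(1))d$. Its volume is equivalent to

$$\frac{c^2D^2}2\Big(\frac1{\nu d}+\frac1d\Big)=\frac{c^2D^2}{2\alpha d}=c^2qL .$$

Since $D=o(L)$, we have $p\log(\varepsilon^\alpha e^{cD}/\varepsilon)\sim qL$. The function $V(t)-p\log(t/\varepsilon)$ is convex in $\log t$ and vanishes at $t=\varepsilon$, so the formula for $T$ follows. Finally, $(1+o(1))n$ indices have $a_k\ge T$, and the others contribute $O(nT^p)$ to $(\rho^*_\varepsilon)^p$. $\square$

For this envelope, the minimax rate (10) with known $\sigma$ is $\varepsilon^\alpha L^{(1/\gamma-1)_+/p}$. By Theorem 2, the best safe estimators thus lose a factor of exact order $L^{1/p}$ when $\gamma\le1/2$ and $p\le2$. When $\gamma>1/2$, they lose a factor $e^{(1+o(1))D}$, for every $p$.

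From now on $\gamma>1/2$, so that $\log L=o(D)$. We consider the profiles

$$\mathcal S_{\beta,\gamma}=\{\sigma\in\mathcal S:\ \log\sigma_k=\beta k^\gamma+O(k^{\gamma-1/2})\}.$$

Keeping a single term in the definition of $wl_{p,q}(\sigma)$ shows that each of its elements satisfies

$$|\theta_k|\le C\sigma_k^{-\nu}.\tag{13}$$

If $\sigma\in\mathcal S_{\beta,\gamma}$ is known, the rate $(\varepsilon\sqrt L)^\alpha$ is still attained on $wl_{p,q}(\sigma)$. One thresholds at $C\tau_k\sqrt L$ when $\sigma_k\le1/\varepsilon$, discards the other coordinates, and uses (9) and (13). For the blind rule we have the following result.

**Theorem 3.** *Let $\gamma>1/2$. For every $\sigma\in\mathcal S_{\beta,\gamma}$ there is $c<\infty$ such that*

$$wl_{p,q}(\sigma)\subset MS_\sigma(\hat\theta,\varepsilon^\alpha e^{cD},p).$$

*For $\sigma=\sigma^*$, this holds for every $c>1$. Moreover, for every $\sigma\in\mathcal S$, all finitely supported sequences belong to $MS_\sigma(\hat\theta,\varepsilon,p)$.*

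*Proof.* Apply Theorem 2(iii) to the envelope in (13). Since $T\ge\varepsilon$ and $\sum_{k>CL^{1/\gamma}}a_k^p\le\varepsilon^p$, we have $\rho^*_\varepsilon\le L^CT$.

On the lakes of Lemma 1, $\log v_k$ differs from its value in that lemma by at most $C'D+O(1)$. Here $C'$ depends on $\sigma$ but not on $\theta$, and $C'=0$ if $\sigma=\sigma^*$. Lemma 1 therefore gives $T\le\varepsilon^\alpha e^{(1+C'+o(1))D}$, which proves the inclusions.

If $\theta$ is supported in $(0,N]$, apply Proposition 2 to $J=(N,N+\lfloor p\rfloor+1]$, with $v_j=\tau_j$ and $t=C\varepsilon$. Then use Proposition 1. $\square$

Maxisets involve no uniformity, and pointwise rates can be better than minimax ones (see [6]). The next theorem shows that the loss survives in the pointwise setting. Safety is not assumed.

**Theorem 4.** *Let $\gamma>1/2$, $\alpha<\kappa\le1$ and $0<c<\sqrt{(\kappa-\alpha)/(1-\alpha)}$. Let $\tilde\theta$ be a blind estimator such that, for every $\sigma\in\mathcal S_{\beta,\gamma}$, the set $MS_\sigma(\tilde\theta,\varepsilon^\kappa,p)$ contains all finitely supported sequences. Then there is $\sigma\in\mathcal S_{\beta,\gamma}$ such that*

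$$wl_{p,q}(\sigma)\cap\bigcap_{\eta>0}B^\eta_{p,\infty}\ \not\subset\ MS_\sigma(\tilde\theta,\varepsilon^\alpha e^{cD},p).$$

In particular, no blind estimator satisfies the inclusion of Corollary 1 throughout $\mathcal S_{\beta,\gamma}$ for two different values of $q$.

*Proof.* Choose $c'>c$ with $c'^2<(\kappa-\alpha)/(1-\alpha)$. Put

$$t=\varepsilon^\alpha e^{c'D},\qquad a_k=k^{-1-2/q}(\sigma^*_k)^{-\nu}.$$

Let $k_0$ be the last index with $a_k\ge t$, and let $I=\{k\ge k_0:\varepsilon\sigma^*_k<t\}$. On the indices with $\varepsilon\sigma^*_k<t$, the polynomial factor in $a_k$ is $e^{o(D)}$. Lemma 1 and its proof then show that, for the pair $(a,\sigma^*)$,

$$V(t)=(c'^2+o(1))\,qL,\qquad\varepsilon\sigma^*_{k_0}\le\varepsilon^\alpha=o(t),\tag{14}$$

and that $I$ lies within $O(\sqrt n)$ of $n$. Choose $\varepsilon_i\to0$ so fast that the corresponding intervals $I_i$ are disjoint. We write $t_i$ and $L_i$ for the corresponding values of $t$ and $L$.

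*Choice of the profile.* For $\omega\in\{0,1\}^{\mathbb N}$, let $\sigma^\omega_k=t_i/\varepsilon_i$ if $k\in I_i$ and $\omega_i=1$, and let $\sigma^\omega_k=\sigma^*_k$ otherwise. This sequence is nondecreasing. It belongs to $\mathcal S_{\beta,\gamma}$, because $\beta k^\gamma$ varies by $O(n^{\gamma-1/2})$ over an interval of length $O(\sqrt n)$ around $n$. Let $\omega^{(i)}$ be $\omega$ with its $i$th entry set to 1.

Let $\theta^0$ be finitely supported with rational coordinates. By assumption, the measurable function

$$F(\omega)=\sup_i\varepsilon_i^{-\kappa}R(\tilde\theta,\theta^0,\sigma^\omega,\varepsilon_i)$$

is finite everywhere. For fair coin tossing, $\mathbb P(F(\omega^{(i)})>L_i)\le2\,\mathbb P(F(\omega)>L_i)\to0$. Pass to a subsequence along which these probabilities are summable. By the Borel–Cantelli lemma, almost surely there are infinitely many $i$ with

$$\omega_i=0\quad\text{and}\quad R(\tilde\theta,\theta^0,\sigma^{\omega^{(i)}},\varepsilon_i)\le L_i\varepsilon_i^\kappa.\tag{15}$$

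There are countably many such $\theta^0$. We fix an $\omega$ for which this holds for all of them, and put $\sigma=\sigma^\omega$.

*Choice of the signal.* Let $\Theta$ be the set of sequences supported in $\bigcup_{\omega_i=0}I_i$ with $|\theta_k|\le ka_k$. Its elements belong to every $B^\eta_{p,\infty}$. They also belong to $wl_{p,q}(\sigma)$, since $\sum_k|\theta_k|^q\sigma_k^{p-q}\le\sum_kk^{-2}$.

The set $\Theta$ is compact for coordinatewise convergence. On $\Theta$, this convergence implies convergence in $l_p$, and also convergence of the law of $x$ in total variation, because $\sum_k(ka_k/\sigma_k)^2<\infty$. So the risk is lower semicontinuous on $\Theta$.

Suppose that $\Theta\subset MS_\sigma(\tilde\theta,\varepsilon^\alpha e^{cD},p)$. By Baire's theorem, there are a constant $C$ and a nonempty open subset $U$ of $\Theta$ such that

$$R(\tilde\theta,\theta,\sigma,\varepsilon_i)\le C\varepsilon_i^\alpha e^{cD_{\varepsilon_i}}=o(t_i)\qquad\text{for all }\theta\in U.\tag{16}$$

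There are an integer $n_0$ and a rational $\theta^0\in\Theta$, supported in $(0,n_0]$, such that $U$ contains every element of $\Theta$ that agrees with $\theta^0$ on $(0,n_0]$.

Take a large $i$ satisfying (15), and apply Proposition 3 at $\varepsilon=\varepsilon_i$ with the above $a$, $k_0$ and $t$. The profile $\sigma'$ is then $\sigma^{\omega^{(i)}}$, and replacing $\sigma^*$ by $\sigma$ can only decrease $V$. Under the resulting prior, Markov's inequality, (14) and (15) give

$$\mathbb P(|\tilde\theta_{k_0}|\ge t/4)\le e^{V(t)}(4L\varepsilon^\kappa/t)^p\le\exp\Big(pL\big[c'^2(1-\alpha)-(\kappa-\alpha)+o(1)\big]\Big)\to0 .$$

Also $\mathbb P(\theta\notin U)\le\sum_{k\ge k_0}\mathbb P(|\zeta_k|>k)\to0$. Finally $b_{k_0}\sim t$, so $\mathbb P(|\theta_{k_0}|\ge t/2)$ tends to a limit larger than $0.6$.

Hence, with probability at least $1/2$, we have both $\theta\in U$ and $\|\tilde\theta-\theta\|\ge t/4$. Some $\theta\in U$ therefore has risk at least $t_i/8$, which contradicts (16). $\square$

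**Concluding remarks.** Monotonicity alone is enough to recover the maxisets of [16] for doubling profiles. Beyond them, the rate of safe estimators is limited by the width of the valley between the signal and the noise, because the observations in this valley are the only evidence that the noise is small.

The upper bounds use Gaussianity and independence only through two properties. First, the conditional density of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$ is at most 1. Second, $\mathbb E\|\xi\|^m_{(0,n]}\le A_{n,m}$ and $\mathbb E|\xi_k|^m\le A_{1,m}$, for known numbers $A_{n,m}$ satisfying (2) with some constant. These bounds thus hold for any noise with the two properties. An example is correlated Gaussian noise with innovation variances at least 1 and a known bound on the norm of its covariance operator.

We have not treated decreasing profiles, nor the computation of the infima in (3). We also do not know the exact order of the optimal risk, up to a constant, outside the cases of Theorem 2(ii).

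## 5. Appendix

*Proof of Proposition 1.* Put $z=x-\theta$ and $h_k=\min(|\theta_k|,\lambda_k)$, and define

$$Z=\sup_n\|z\|_{(0,n]}\mathbf 1_{\|z\|_{(0,n]}>r_n},\qquad W^p=\sum_k|z_k|^p\mathbf 1_{|z_k|>\lambda_k}.$$

We first bound the expectations of $Z^p$ and $W^p$. Let $J\subset(n,\infty)$ be a window. Given $z_1,\dots,z_n$, the density of $(x_j)_{j\in J}$ is at most $\tau_n^{-m}$, whatever $\theta$. Since $Q_J$ integrates to 1, its conditional expectation is at most $\tau_n^{-m}$. Moreover $\|z\|_{(0,n]}\le\tau_n\|\xi\|_{(0,n]}$. Hence

$$\mathbb E\big[\|z\|^m_{(0,n]}Q_J\big]\le A_{n,m}.$$

If $\|z\|_{(0,n]}>r_n$, then (3) provides a window $J\subset(n,\infty)$ with

$$\|z\|^p_{(0,n]}\le\varepsilon^pw_JQ_J\|z\|^m_{(0,n]}/A_{n,m}.$$

At most $2^d$ windows have a given $j_1$ and $j_m-j_1=d$. Therefore

$$\mathbb EZ^p\le\varepsilon^p\sum_{n\ge1}\sum_{J\subset(n,\infty)}w_J\le2\varepsilon^p\sum_jj^{-2}\le4\varepsilon^p.$$

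The same argument gives $\mathbb EW^p\le4\varepsilon^p$.

The rest of the proof is deterministic. By (4), $|\mu_k-\theta_k|\le|z_k|+B\lambda_k$, and $\mu_k=0$ when both $|\theta_k|$ and $|z_k|$ are at most $\lambda_k$. Thus

$$|\mu_k-\theta_k|\le(B+1)\big(h_k+|z_k|\mathbf 1_{|z_k|>\lambda_k}\big).\tag{17}$$

Condition (4) also gives

$$|x_k-\mu_k|\le\min(|x_k|,B\lambda_k)\le|z_k|+Bh_k.\tag{18}$$

Fix $N$, put $h=\|(h_k)\|_{(N,\infty)}$, and note that $\|z\|_{(0,N]}\le r_N+Z$.

Let $M$ be an integer with $N<M\le\hat N$. By the definition of $\hat N$ and by (18), there is $n\ge M$ such that

$$2r_n<\|x-\mu\|_{(M-1,n]}\le\|z\|_{(0,n]}+Bh .$$

Either $\|z\|_{(0,n]}>r_n$, and then $\|z\|_{(0,n]}\le Z$, or $\|z\|_{(0,n]}\le r_n<Bh$. In both cases $\|z\|_{(0,M]}\le Z+Bh$. So, whatever the value of $\hat N$,

$$\|\hat\theta-\theta\|_{(0,\hat N]}=\|z\|_{(0,\hat N]}\le r_N+Z+Bh .$$

If $\hat N<N$, then

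$$\|\hat\theta-\theta\|_{(\hat N,N]}\le\|z\|_{(0,N]}+\|x-\mu\|_{(\hat N,N]}\le3r_N+Z.$$

On the indices $k>\max(N,\hat N)$, (17) bounds the norm of the error by $(B+1)(h+W)$. Altogether,

$$\|\hat\theta-\theta\|\le C(r_N+h+Z+W).$$

Taking $p$th powers and expectations gives the inequality. Safety is the case $\theta=0$, $N=0$. $\square$

*Proof of Proposition 2.* Put $u_j=|x_j|/v_j$. We use the elementary inequalities

$$1+(a+b+c)^2\le3(1+a^2)(1+b^2)(1+c^2),\qquad u(1+\log^2u)^2\le C(1+u)^2.$$

Each $u_j$ appears in at most two of the ratios that define $Q_J$. Hence

$$1/Q_J\le H_J\prod_{j\in J}Cv_j(1+u_j)^2 .$$

Condition (6) means that $\prod_{j\in J}v_j\le\varepsilon^pt^{m-p}$. So, by (3),

$$r_n^p\le t^p\,(A_{n,m}H_J/w_J)^{p/(m-p)}\prod_{j\in J}\big(C(1+u_j)^2\big)^{p/(m-p)}.$$

By Hölder's inequality, the expectation of the last product is at most

$$\max_{j\in J}\mathbb E\big(C(1+u_j)^2\big)^{pm/(m-p)}.$$

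This is bounded in terms of $p$ alone, because $u_j\le|\theta_j|/v_j+|\xi_j|$ and $m/(m-p)$ is bounded. The proof for $\lambda_n$ is identical. $\square$

## References

[1] F. Autin, J.-M. Freyermuth, and R. von Sachs, *Ideal denoising within a family of tree-structured wavelet estimators*, Electron. J. Statist., 5 (2011), 829–855.

[2] A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys., 24 (1984), 181–182.

[3] R. Bandyopadhyay and M. Ghosh, *Asymptotic minimax estimation of sparse normal means with unknown variances*, arXiv:2607.29498, 2026.

[4] F. Bauer and M. Reiß, *Regularization independent of the noise level: an analysis of quasi-optimality*, Inverse Problems, 24 (2008), 055009.

[5] L. D. Brown and M. G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist., 24 (1996), 2524–2535.

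[6] L. D. Brown, M. G. Low, and L. H. Zhao, *Superefficiency in nonparametric function estimation*, Ann. Statist., 25 (1997), 2607–2625.

[7] L. Cavalier and Yu. Golubev, *Risk hull method and regularization by projections of ill-posed inverse problems*, Ann. Statist., 34 (2006), 1653–1677.

[8] L. Cavalier and N. W. Hengartner, *Adaptive estimation for inverse problems with noisy operators*, Inverse Problems, 21 (2005), 1345–1361.

[9] T. Jahn, *Noise level free regularization of general linear inverse problems under unconstrained white noise*, SIAM/ASA J. Uncertain. Quantif., 11 (2023), 591–615.

[10] I. M. Johnstone and B. W. Silverman, *Wavelet threshold estimators for data with correlated noise*, J. Roy. Statist. Soc. B, 59 (1997), 319–351.

[11] I. M. Johnstone and B. W. Silverman, *Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences*, Ann. Statist., 32 (2004), 1594–1649. See also [12].

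[12] I. M. Johnstone and B. W. Silverman, *Empirical Bayes selection of wavelet thresholds*, Ann. Statist., 33 (2005), 1700–1752.

[13] G. Kerkyacharian and D. Picard, *Thresholding algorithms, maxisets and well-concentrated bases*, Test, 9 (2000), 283–344.

[14] S. Kindermann, S. Pereverzyev Jr., and A. Pilipenko, *The quasi-optimality criterion in the linear functional strategy*, Inverse Problems, 34 (2018), 075001.

[15] O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990), 454–466.

[16] V. Rivoirard, *Bayesian modelling of sparse sequences and maxisets for Bayes rules*, Math. Methods Statist., 14, No. 3 (2005).

[17] A. B. Tsybakov, *On the best rate of adaptive estimation in some inverse problems*, C. R. Acad. Sci. Paris Sér. I, 330 (2000), 835–840.

[18] L. Wasserman, A. Ramdas, and S. Balakrishnan, *Universal inference*, Proc. Natl. Acad. Sci. USA, 117 (2020), 16880–16890.
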